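\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Tail Bounds for Minimax Multi-Task Learning\\ over Arbitrary Families of Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mehta, Lee and Gray showed that if one of $\C$ hypothesis spaces has empirical risk at most $\gamma$ on each of $T$ training tasks, then its risk is not much above $\gamma$ on all but about a $(\log \C+\log T)/T$ fraction of new tasks. We prove a stronger bound, which holds for arbitrary families of hypothesis spaces and for $\alpha$-minimax as well as minimax multi-task learning (MTL). When the MTL problem is solved again with the new task included, the excess over $\gamma$ at tail probability of order $k/T$ is controlled by the complexity of learning only $k$ tasks together, for all $k$ at once. For a finite family, $m$ examples per task and tolerance $\eps$, this replaces $(\log\C)/T$ by $(\log\C)/(mT\eps^2)$. No learner that commits to one member of the family achieves this, but a learned union of members does. A further learner replaces $\gamma$ by the new task's own best risk in any fixed member of the family. Lower bounds match the complexity term up to a constant factor for every Boolean family, apart from an additive term of order $\sqrt{(\log T)/m}$.
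\end{abstract}

\section{Introduction}

A system that serves many users is judged in part by how many of them it fails. In learning to learn (LTL), each user is a task drawn from an unknown environment, and the learner uses $T$ past tasks to prepare for the next one. Most of the theory bounds the mean risk on a new task \cite{baxter,maurer,aliakbarpour,alon}, which says little about the small fraction of tasks that go badly.

Take a dictation service that adapts to each speaker from $m$ transcribed utterances. Its shared model has error at most $\gamma$ on the data of every current speaker, and it would like to promise something similar to future speakers. Mehta, Lee and Gray \cite{mlg} introduced minimax MTL, which minimizes the largest empirical risk, with this kind of promise in mind. Their main theorem concerns a family $\HH$ of $\C$ hypothesis spaces and an $L$-Lipschitz loss bounded by $B$. The learner keeps one space that fits all training tasks at level $\gamma$, and returns the empirical risk minimizer $\hat h$ in that space for a new task $P$. With probability $1-\delta$ over the training data, the risk $P\ell\circ\hat h$ satisfies\footnote{The printed theorem has $\eps=\sqrt{8\log(4/\delta)/m}$ and omits the last term, which accounts for an unrepresentative test sample. We state the form that its proof supports. Section~\ref{sec:lower} shows that the last term cannot be dropped.}
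\begin{equation}\label{eq:old}
\Prob\Bigl\{P\ell\circ\hat h>\gamma+\frac1T+2L\max_{\Hs\in\HH}\Rad_m(\Hs)+\eps\Bigr\}
\le\frac{\log\frac{2\C}{\delta}+\log\lceil B\rceil+\log(T+1)}{T}+e^{-2m\eps^2/B^2},
\end{equation}
where $\Rad_m$ is the Rademacher complexity. This guarantee has three limitations.
\begin{itemize}
\item It requires a finite family and a hard maximum. More general bounds, and bounds for the $\alpha$-minimax relaxation, are left open in \cite{mlg}.
\item The term $(\log\C)/T$ does not improve with $m$. The bound is vacuous for $T\le\log\C$, however much data each speaker provides.
\item The level $\gamma$ is set by the hardest speakers, so easy speakers are promised too little.
\end{itemize}

We address all three. Our starting point is that a rich family can overfit any one task, but a single member of it cannot overfit many tasks at once. If the new task is treated exactly like the training tasks, it is unlikely to be one of the few that are overfitted.

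\paragraph{Contributions.}
The main result, Theorem~\ref{thm:main}, is a tail bound for minimax and $\alpha$-minimax MTL over an arbitrary family. In the setting of \eqref{eq:old} it divides $\log\C$ by a factor of order $m\eps^2/B^2$ and removes the $\log T$ and $\log B$ terms. Its learner solves one more MTL problem at test time. Second, Theorem~\ref{thm:union} obtains the same gain for finite families with a hypothesis space fixed at training time and plain empirical risk minimization at test time. Third, Theorem~\ref{thm:taskwise} gives one learner that competes with each member of the family task by task. Finally, Theorem~\ref{thm:lower} shows that some change of learner is necessary, and that our complexity term is essentially the right one for each individual family.

Section~\ref{sec:main} sets up the problem and proves the first two theorems. Section~\ref{sec:paradigm} gives the task-wise guarantee and works out two models. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:discussion} lists what remains open.

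\section{Minimax multi-task learning with refitting}\label{sec:main}

We use the notation of \cite{baxter,mlg}. A family $\HH$ consists of nonempty spaces $\Hs$ of functions $h:\mathcal X\to\mathbb R$. On the range of these functions, the loss $\ell(y,\cdot)$ is $L$-Lipschitz with values in $[0,B]$. We assume that all suprema and selection rules are measurable and that empirical minima are attained. Throughout, $\delta\in(0,1)$, and $c,c'$ denote positive absolute constants.

\paragraph{Learning to learn.}
An environment is a probability measure $Q$ on a set $\mathcal P$ of tasks, each a distribution on $\mathcal X\times\mathcal Y$. The training tasks $P^{(1)},\dots,P^{(T)}$ are iid from $Q$. Task $t$ supplies an iid $m$-sample $\mathbf z^{(t)}$ with empirical measure $P^{(t)}_m$. A new task $P\sim Q$ supplies an $m$-sample $\mathbf z$ with empirical measure $P_m$. We write $P\ell\circ h=\E_P\,\ell(y,h(x))$ and call $(P-P_m)\ell\circ h$ the \emph{gap} of $h$ on the task. In a tail bound such as \eqref{eq:old}, $\Prob$ is conditional on the training phase. It is taken over the new task, its sample and any test-time randomness.

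\paragraph{Multi-task complexity.}
The complexity of learning $k$ tasks together is
\[
\Delta_{k,m}=\sup_{P^{(1)},\dots,P^{(k)}\in\mathcal P}\E\sup_{\Hs\in\HH}\ \sup_{h_1,\dots,h_k\in\Hs}\frac1k\sum_{t=1}^k\bigl(P^{(t)}-P^{(t)}_m\bigr)\ell\circ h_t .
\]
Symmetrization and contraction (see \cite{bm}) give $\Delta_{k,m}\le2L\Rad_{k,m}(\HH)$, where, for independent uniform signs $\sigma_{ti}$,
\[
\Rad_{k,m}(\HH)=\sup_{P^{(1)},\dots,P^{(k)}\in\mathcal P}\E\sup_{\Hs\in\HH}\ \sup_{h_1,\dots,h_k\in\Hs}\frac1{km}\sum_{t=1}^k\sum_{i=1}^m\sigma_{ti}h_t(x_{ti}).
\]
We set $\Rad_m(\Hs)=\Rad_{1,m}(\{\Hs\})$. If $|\HH|=\C$, then
\begin{equation}\label{eq:finite}
\Delta_{k,m}\le2L\max_{\Hs\in\HH}\Rad_m(\Hs)+B\sqrt{\frac{\log\C}{2km}} .
\end{equation}
Indeed, for each $\Hs$ the inner supremum defining $\Delta_{k,m}$ has mean at most $2L\Rad_m(\Hs)$. By bounded differences it is sub-Gaussian with variance proxy $B^2/(4km)$, so the maximal inequality gives \eqref{eq:finite}.

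For any family, $g\le k$ and $m'\le m$,
\begin{equation}\label{eq:mono}
\Delta_{k,m}\le\Delta_{g,m}\qquad\text{and}\qquad gm'\,\Delta_{g,m'}\le km\,\Delta_{k,m}.
\end{equation}
The first inequality follows by averaging over subsets of $g$ tasks. For the second, extend a $g\times m'$ sample to a $k\times m$ sample, and choose $\Hs$ and all hypotheses using only the smaller sample. The added terms then have mean zero.

\subsection{Refitting}

For a vector $v$ of empirical risks, the minimax and $\alpha$-minimax objectives of \cite{mlg} are
\[
\phi_0(v)=\max_tv_t,\qquad \phi_\alpha(v)=\min_{b\ge0}\Bigl\{b+\frac1\alpha\sum_t\max\{0,v_t-b\}\Bigr\}\quad(\alpha>0).
\]
We use two properties of these symmetric functions:
\begin{itemize}
\item[(A)] appending a coordinate to $v$ does not decrease $\phi_\alpha(v)$;
\item[(B)] at most $\alpha$ coordinates of $v$ exceed $\phi_\alpha(v)$.
\end{itemize}
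Only (B) for $\alpha>0$ needs an argument. The minimizing $b$ is at most $\phi_\alpha(v)$. If $j\ge\alpha$ coordinates exceeded $\phi_\alpha(v)$, we would get $\phi_\alpha(v)>b+\frac j\alpha(\phi_\alpha(v)-b)\ge\phi_\alpha(v)$.

To break ties symmetrically, attach an independent uniform tag in $[0,1]$ to every task. Let $\xi_t$ consist of $P^{(t)}$, its sample and its tag, and let $\xi$ be the corresponding triple for the new task. Let $S_n$ be the unordered set $\{\xi_1,\dots,\xi_n\}$. For a finite set $S$ of such triples, define
\begin{equation}\label{eq:program}
\Phi(S)=\min_{\Hs\in\HH}\ \min_{(h_t)\in\Hs^S}\phi_\alpha\bigl((P_m^{(t)}\ell\circ h_t)_{t\in S}\bigr).
\end{equation}
Fix any deterministic solver for \eqref{eq:program} and give it the samples in order of their tags. The hypothesis it assigns to a task then depends only on that task and the unordered set $S$.

Let $a=\lfloor T/3\rfloor$. The \emph{refitting learner} draws $N$ uniformly from $\{a,\dots,2a-1\}$, solves \eqref{eq:program} on $S_N\cup\{\xi\}$, and returns the hypothesis $\hat h$ assigned to the new task. Inserting a new task into a multi-task problem is the idea behind the reduction of Aliakbarpour et al.\ \cite{aliakbarpour}, who use it to bound the mean error. The random prefix comes from Aden-Ali et al.\ \cite{adenali}.

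\subsection{A learning to learn bound for arbitrary families}

Earlier guarantees for individual new tasks are of two kinds. Some assume a relation between the new task and the old ones, such as task diversity \cite{du,tripuraneni} or membership in their convex hull \cite{collins}. Others assume only iid tasks, and either certify a fixed policy \cite{schnitzer} or count the tasks whose removal changes the solution \cite{tang}. The following theorem assumes only iid tasks, and it still charges the size of the family to the total number of examples.

\begin{theorem}\label{thm:main}
Let $\HH$ and $Q$ be arbitrary, $T\ge3$ and $\alpha\ge0$. Let $\gamma=\Phi(S_T)$ be the optimal training value, and let $\hat h$ be the output of the refitting learner. With probability at least $1-\delta$ over the training data, every integer $k$ with $\log(7/\delta)\le k\le T$ satisfies
\begin{equation}\label{eq:main}
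\Prob\Bigl\{P\ell\circ\hat h>\gamma+\Delta_{k,m}+B\sqrt{\frac{\log(5T/k)}{2m}}\Bigr\}\le\frac{7k+2\alpha}{\lfloor T/3\rfloor}.
\end{equation}
In particular, this holds with $2L\Rad_{k,m}(\HH)$ in place of $\Delta_{k,m}$.
\end{theorem}

For $\alpha=0$, our $\gamma$ is the smallest level allowed in \eqref{eq:old}. To compare the two bounds, let $|\HH|=\C$. Take $k$ to be the ceiling of the largest of $\log(7/\delta)$, $B^2\log\C/(2m\eps^2)$ and $5Te^{-2m\eps^2/B^2}$. By \eqref{eq:finite}, simultaneously for all $\eps>0$,
\begin{equation}\label{eq:new}
\Prob\Bigl\{P\ell\circ\hat h>\gamma+2L\max_{\Hs\in\HH}\Rad_m(\Hs)+2\eps\Bigr\}
\le c\Bigl(\frac{B^2\log\C}{mT\eps^2}+\frac{\alpha+\log\frac7\delta}{T}+e^{-2m\eps^2/B^2}\Bigr).
\end{equation}
(If $k>T$, this is trivial.) The right side of \eqref{eq:old} can be small only when $m\eps^2/B^2$ is large, and that is the factor gained in \eqref{eq:new}.

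The proof has three steps. The first shows that one space cannot overfit many tasks.

\begin{lemma}\label{lem:few}
Let $g\ge1$ and $u>0$. Outside an event of probability $\binom ng e^{-2gmu^2/B^2}$, there do not exist $g$ tasks in $S_n$, a space $\Hs\in\HH$ and hypotheses $h_t\in\Hs$ for these tasks whose gaps all exceed $\Delta_{g,m}+u$.
\end{lemma}
\begin{proof}
Condition on the task distributions and fix $g$ tasks. The supremum of the average gap over $\Hs$ and $(h_t)$ has mean at most $\Delta_{g,m}$. Changing one of the $gm$ examples changes it by at most $B/(gm)$. Apply McDiarmid's inequality and a union bound over the choice of tasks.
\end{proof}

The second step turns a count of exceptional tasks into a probability for the new task. It is the two-martingale argument of Aden-Ali et al.\ \cite{adenali}. We repeat it because our count is bounded only with high probability.

\begin{lemma}\label{lem:prefix}
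Fix a rule that marks some members of each unordered set of triples, and let $K_n$ be the number it marks in $S_n$. Let $K,s>0$, and let $\delta_0$ be the probability that $K_n>K$ for some $a<n\le2a$. With probability at least $1-\delta_0-2e^{-s}$,
\[
\Prob\bigl\{\xi\text{ is marked in }S_N\cup\{\xi\}\bigr\}\le(2K+4s)/a .
\]
\end{lemma}
\begin{proof}
If $Y_n\in\{0,1\}$ are adapted to a filtration and have conditional means $p_n$, then
\begin{equation}\label{eq:mart}
\E\exp\Bigl(\lambda\sum Y_n-(e^\lambda-1)\sum p_n\Bigr)\le1\qquad(\lambda\in\mathbb R),
\end{equation}
because $1+p(e^\lambda-1)\le\exp(p(e^\lambda-1))$. Let $Y_n$ indicate that $\xi_n$ is marked in $S_n$. All sums run over $a<n\le2a$.

First reveal the tasks backwards. The $\sigma$-fields $\mathcal G_n=\sigma(S_n,\xi_{n+1},\dots,\xi_T)$ grow as $n$ decreases, and $Y_n$ is $\mathcal G_{n-1}$-measurable. By exchangeability, $\E[Y_n\mid\mathcal G_n]=K_n/n$. Use \eqref{eq:mart} with $\lambda=1$, Markov's inequality and $\sum1/n\le\log2$. Outside an event of probability $\delta_0+e^{-s}$,
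\[
\sum Y_n\le(e-1)K\log2+s\le1.2K+s .
\]

Now reveal the tasks forwards. The conditional mean $p_n=\E[Y_n\mid\xi_1,\dots,\xi_{n-1}]$ is the probability that a new $\xi$ is marked in $S_{n-1}\cup\{\xi\}$. By \eqref{eq:mart} with $\lambda=-1$, we have $(1-e^{-1})\sum p_n\le\sum Y_n+s$ outside an event of probability $e^{-s}$. Hence $\sum p_n\le2K+4s$. The probability in the lemma equals $\frac1a\sum p_n$.
\end{proof}

The third step compares the value of the refitted problem with the random level $\gamma$. The unused third of the tasks acts as a calibration sample, as in Wilks's tolerance limits \cite{wilks}, so no union bound over spaces or levels is needed.

\begin{lemma}\label{lem:level}
For $s>0$, with probability at least $1-e^{-s}$, we have $\Prob\{\Phi(S_N\cup\{\xi\})>\gamma\}\le s/a$.
\end{lemma}
\begin{proof}
Assume $s<a$, and condition on $\xi_1,\dots,\xi_{2a}$. Put $Z=\Phi(S_N\cup\{\xi\})$ and $G(v)=\Prob\{Z>v\}$. For $2a<t\le3a$, draw independent copies $N_t$ of $N$ and put $Z_t=\Phi(S_{N_t}\cup\{\xi_t\})$. These are iid copies of $Z$.

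By (A), $\Phi$ is monotone under inclusion, so every $Z_t\le\gamma$. Thus $G(\gamma)\le\min_tG(Z_t)$. For any real random variable $Z$ with survival function $G$, the event $G(Z)>p$ has probability at most $1-p$. Therefore $G(\gamma)>s/a$ has probability at most $(1-s/a)^a\le e^{-s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $k$ and put $u=B\sqrt{\log(5T/k)/(2m)}$. Mark a task in $S$ if the hypothesis assigned to it has empirical risk above $\Phi(S)$ or gap above $\Delta_{k,m}+u$. Lemma~\ref{lem:few} with $n=2a$ and $g=k$ has failure probability at most
\[
\Bigl(\frac{2eT}{3k}\Bigr)^k\Bigl(\frac k{5T}\Bigr)^k\le e^{-k}.
\]
Outside that event, property (B) gives $K_n\le k+\alpha$ for all $n\le2a$.

The event in \eqref{eq:main} requires that $\xi$ is marked or that $\Phi(S_N\cup\{\xi\})>\gamma$. Lemmas~\ref{lem:prefix} and~\ref{lem:level} with $s=k$ bound its probability by $(2(k+\alpha)+4k+k)/a$, except on a training event of probability $4e^{-k}$. Finally, $\sum_{k\ge\log(7/\delta)}4e^{-k}\le\delta$.
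\end{proof}

\subsection{A bound without refitting}

For a finite family, the training data can be discarded before the new task arrives. It is enough to keep a union of several members of $\HH$.

\begin{theorem}\label{thm:union}
Let $|\HH|=\C$ and $1\le k\le T$, and let $\gamma=\Phi(S_T)$ with $\alpha=0$. Put $M=\lceil\C^{1/k}\log(2T/\delta)\rceil$. There is a randomized training rule that outputs a union $\hat\Hs$ of at most $M$ members of $\HH$ with the following property. With probability at least $1-\delta$ over training, the empirical risk minimizer $\hat h$ in $\hat\Hs$ for the new task satisfies
\[
\Prob\Bigl\{P\ell\circ\hat h>\gamma+2L\max_{\Hs\in\HH}\Rad_m(\Hs)+B\sqrt{\frac{\log(MT)}{2m}}\Bigr\}\le\frac{e\bigl(k+\log\frac2\delta\bigr)+2}{T}.
\]
\end{theorem}

The leading part of $\log M$ is $(\log\C)/k$, as in \eqref{eq:finite}. The rule combines a list version of halving \cite{littlestone} with Tukey's statistically equivalent blocks \cite{tukey}. The moment calculation is in the style of scenario optimization \cite{campi}.

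\begin{proof}
Write $r(\Hs,\xi)=\min_{h\in\Hs}P_m\ell\circ h$, and put $q=\C^{-1/k}$ and $V_1=\HH$. While $V_j$ is nonempty, perform the following step $j$.
\begin{itemize}
\item Let $u_j(\xi)$ be the $\lceil q|V_j|\rceil$-th smallest of the numbers $r(\Hs,\xi)$, $\Hs\in V_j$. Rank tasks by $u_j$, breaking ties by tags.
\item Select the highest ranked training task $\zeta_j$ not selected before, and put $\gamma_j=u_j(\zeta_j)$.
\item Set $V_{j+1}=\{\Hs\in V_j:r(\Hs,\zeta_j)<\gamma_j\}$.
\end{itemize}
Since $|V_{j+1}|<q|V_j|$, there are at most $k$ steps. Let $J$ minimize $\gamma_j$, and let $\hat\Hs$ be the union of $M$ independent uniform draws from $V_J$. A minimax solution $\Hs^*$ is removed at some step $j$, so $\gamma_J\le\gamma_j\le r(\Hs^*,\zeta_j)\le\gamma$.

Say that a task \emph{escapes} if at some step $j$ it outranks $\zeta_j$. Let $\nu$ be the conditional probability that a new task escapes. To bound $\E\nu^s$, fix $T+s$ tasks with distinct tags. Consider a set $D$ of $s$ of them that all escape the run on the other $T$. Let $s_j$ be the number of members of $D$ that first escape at step $j$, with $s_j=0$ after the run ends.

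The vector $(s_1,\dots,s_k)$ determines $D$. To see this, suppose the first $j-1$ steps have been reconstructed, so that $V_j$ is known. Remove the tasks already selected or identified as members of $D$, and rank the rest by $u_j$. The top $s_j$ belong to $D$, and the next one is $\zeta_j$. There are therefore at most $\binom{k+s-1}s$ such sets $D$, and exchangeability gives
\[
\E\nu^s\le\binom{k+s-1}s\Big/\binom{T+s}s\le\Bigl(\frac{k+s-1}T\Bigr)^s .
\]
Take $s=\lceil\log(2/\delta)\rceil$. By Markov's inequality, $\nu\le e(k+\log(2/\delta))/T$ with probability at least $1-\delta/2$.

If $\xi$ does not escape, then $r(\Hs,\xi)\le\gamma$ for at least a fraction $q$ of $V_J$. All $M$ draws miss these spaces with probability at most $e^{-qM}\le\delta/(2T)$. By Markov's inequality again, with probability at least $1-\delta/2$ the non-escaping tasks that are missed have mass at most $1/T$. On every other non-escaping task, $P_m\ell\circ\hat h\le\gamma$.

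Finally, $\hat\Hs$ is independent of the new task and its sample. By McDiarmid's inequality and a union bound over the $M$ spaces, the gap of $\hat h$ exceeds $2L\max_\Hs\Rad_m(\Hs)+B\sqrt{\log(MT)/(2m)}$ with probability at most $1/T$.
\end{proof}

\section{One learner for the loss-compositional paradigm}\label{sec:paradigm}

The loss-compositional paradigm of \cite{mlg} lets the user choose the function $\phi$ that aggregates the risks. The proof of Theorem~\ref{thm:main} covers every symmetric $\phi$ satisfying (A) and (B), such as the $(\alpha+1)$-th largest risk. Different choices of $\phi$ favor different spaces, however. We now give a learner that does not have to choose.

\paragraph{A task-wise guarantee.}
Write $R(\Hs,P)=\inf_{h\in\Hs}P\ell\circ h$.

\begin{theorem}\label{thm:taskwise}
Let $\HH$ be arbitrary, $T\ge3$, $m\ge2$ and $1\le k\le T$. Put $\Lambda=\log(10T^3/\delta)$ and let $\eps\ge3\Delta_{k,m}+B\sqrt{15\Lambda/m}$. There is a learner such that for every $Q$ and every fixed $\Hs^*\in\HH$, with probability at least $1-\delta$,
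\begin{equation}\label{eq:taskwise}
\Prob\bigl\{P\ell\circ\hat h>R(\Hs^*,P)+5\eps\bigr\}\le\frac{10k+4\log\frac4\delta}{\lfloor T/3\rfloor}.
\end{equation}
\end{theorem}

Let $p$ be the right side of \eqref{eq:taskwise}. The learner's risk is at most $R(\Hs^*,P)+5\eps$ outside an event of probability $p$, and at most $B$ on it. So its mean exceeds that of $R(\Hs^*,P)$ by at most $5\eps+Bp$. The corresponding excess is $5\eps+Bp^{1/q}$ for the $L_q$ norm, and $5\eps+Bp/\beta$ for the mean over the worst fraction $\beta$ of tasks. The learner does not know $\Hs^*$, so a different comparator may be used for each criterion.

The construction repeatedly improves groups of tasks, in the spirit of multi-group learning \cite{tosh}, and reuses held-out data as in the Ladder mechanism \cite{blum}. Wang et al.\ \cite{wang} also alternate testing with multi-task fitting, in a lifelong setting governed by an eluder-type dimension.

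\begin{proof}
Assume $5\eps<B$, since otherwise there is nothing to prove. We describe a procedure that assigns a hypothesis $f_t$ to each task in a set $S$ of at most $T$ tasks. As before, the learner runs it on $S_N\cup\{\xi\}$, making all choices by a fixed rule with the tasks in tag order.

\emph{The procedure.} Put $\rho_j=(5/4)^j\eps$, and let $J\ge1$ be the least integer with $5\rho_J\ge B$. For $0\le j\le J$, put
\[
m'=\lfloor m/2\rfloor,\qquad g_j=\lceil(4/5)^jk\rceil,\qquad m_j=\lfloor(4/5)^jm'/5\rfloor .
\]
Since $\sum_jm_j\le m'$, each sample contains a \emph{fitting set} of size $m'$ and disjoint validation blocks of sizes $m_0,\dots,m_J$. Start with arbitrary hypotheses $f_t$ and levels $v_t=B$. Run stages $j=J,J-1,\dots,0$. At the start of each stage all tasks are active, and the stage repeats the following round.
\begin{enumerate}
\item Look for $g_j$ active tasks, a space $\Hs\in\HH$ and proposals $h_t\in\Hs$ whose risks on the fitting sets are at most $v_t-4\rho_j$. If there are none, end the stage.
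\item Each of these tasks accepts its proposal if its risk on validation block $j$ is at most $v_t-2\rho_j$. A task that accepts sets $f_t\leftarrow h_t$ and $v_t\leftarrow v_t-\rho_j$, and becomes inactive. If no task accepts, end the stage.
\end{enumerate}

\emph{A good event.} Let $u=B\sqrt{5\Lambda/m'}$. As $m'\ge m/3$, we have $\eps\ge3\Delta_{k,m}+u$. Let $r_t$ be the infimum over $\Hs^*$ of the risk on the fitting set of task $t$. We claim that with probability at least $1-\delta/2$, the following hold in the runs on all $S_n$ with $a<n\le2a$:
\begin{itemize}
\item[(i)] in each round of stage $j$, some proposal has gap at most $\rho_j$ on its fitting set;
\item[(ii)] each validation risk computed in stage $j$ is within $\rho_j$ of the true risk;
\item[(iii)] $r_t\le R(\Hs^*,P^{(t)})+\eps$ for all $t$.
\end{itemize}
By \eqref{eq:mono}, $\Delta_{g_j,m'}+u\le3(5/4)^j\Delta_{k,m}+u\le\rho_j$. So Lemma~\ref{lem:few}, applied to the fitting sets, shows that (i) fails with probability at most $\sum_{g\ge1}T^ge^{-10g\Lambda}\le2Te^{-\Lambda}$. The conditional mean of $r_t$ is at most $R(\Hs^*,P^{(t)})$, so by McDiarmid's inequality (iii) fails with probability at most $Te^{-\Lambda}$.

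For (ii), note that $\Lambda>4$ and $\rho_J<B/4$. Hence $(4/5)^Jm'/5\ge4um'/(5B)\ge1$, and so $m_j\ge(4/5)^jm'/10$. This gives
\[
2m_j\rho_j^2/B^2\ge(5/4)^j\Lambda\ge\Lambda+j .
\]
Fix $n$, $j$ and $t$, and condition on everything except validation block $j$ of task $t$. Earlier stages do not use this block. Consider the version of stage $j$ in which task $t$ is forced to reject every proposal. It is determined by the conditioning. It has at most $n$ rounds, because every round but the last deactivates another task.

The actual stage agrees with this version until task $t$ accepts, and afterwards makes no proposal to $t$. So all proposals to $t$ in stage $j$ belong to a fixed list of at most $T$ hypotheses. By Hoeffding's inequality and a union bound, (ii) fails with probability at most $2T^3\sum_{j\ge0}e^{-\Lambda-j}\le0.32\,\delta$. Since $3Te^{-\Lambda}\le\delta/30$, the claim follows.

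\emph{Counting exceptions.} Work on the good event. By (ii), an accepted proposal has true risk at most $v_t-\rho_j$. Hence $P^{(t)}\ell\circ f_t\le v_t$ at all times. By (i), every round has a proposal with true risk at most $v_t-3\rho_j$, and by (ii) it is accepted. So a stage can end only in step 1.

Initially $v_t\le r_t+5\rho_J$ for every task. Suppose a task enters stage $j$ with $v_t\le r_t+5\rho_j$. If it accepts a proposal, it leaves with $v_t\le r_t+4\rho_j$. Among the tasks still active at the end of the stage, at most $g_j-1$ have $v_t>r_t+4\rho_j$, since otherwise step 1 would succeed with $\Hs^*$. Now $4\rho_j=5\rho_{j-1}$. By induction, all but $\sum_j(g_j-1)\le5k$ tasks finish with
\[
P^{(t)}\ell\circ f_t\le v_t\le r_t+4\eps\le R(\Hs^*,P^{(t)})+5\eps .
\]
Mark the tasks for which $P^{(t)}\ell\circ f_t>R(\Hs^*,P^{(t)})+5\eps$, and apply Lemma~\ref{lem:prefix} with $K=5k$, $\delta_0\le\delta/2$ and $s=\log(4/\delta)$.
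\end{proof}

\paragraph{Models.}
The families used in the experiments of \cite{mlg} are infinite, so \eqref{eq:old} does not apply to them. The constrained model of Evgeniou and Pontil \cite{ep} has predictors $x\mapsto\langle w_0+w_t,x\rangle$, with a shared vector $\|w_0\|\le\tau_0$ and task vectors $\|w_t\|\le\tau_1$. If $\|x\|\le1$, the Cauchy--Schwarz and Jensen inequalities give
\[
\Rad_{k,m}(\HH)\le\frac{\tau_1}{\sqrt m}+\frac{\tau_0}{\sqrt{km}} .
\]
So \eqref{eq:new} holds in any dimension, with $\tau_1/\sqrt m$ in place of $\max_\Hs\Rad_m(\Hs)$ and $L^2\tau_0^2$ in place of $B^2\log\C$. For a convex loss, refitting is one convex program.

As a second example, take halfspace classifiers on a shared $r$-dimensional linear representation of $\mathbb R^D$. The $k$-task class has VC dimension $O(Dr+kr)$ \cite{aliakbarpour}, so $\Rad_{k,m}(\HH)=O(\sqrt{r/m}+\sqrt{Dr/(km)})$. Fix $\delta$ and take $k$ of order $D$. All but an $O(D/T)$ fraction of new tasks then have excess $O(\sqrt{(r+\log T)/m})$, with no diversity assumption.

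\section{Lower bounds}\label{sec:lower}

In this section $\alpha=0$, hypotheses in $\HH$ take values in $[-1,1]$, and $\mathcal P$ contains all distributions. Unless stated otherwise, labels are $\pm1$ and $\ell$ is the hinge loss, so $L=1$ and $B=2$. A learner may use all the data and may output any function.

Following Baxter \cite{baxter}, say that $\HH$ \emph{shatters} a $k\times d$ array $(x_{ti})$ if for every sign matrix $\theta$ there are $\Hs\in\HH$ and $h_1,\dots,h_k\in\Hs$ with $h_t(x_{ti})=\theta_{ti}$. Let $d(k)$ be the largest $d\le m$ for which some $k\times d$ array is shattered, or $0$ if there is none.

\paragraph{Rare tasks.}
The next theorem combines the rare-point construction of Ehrenfeucht et al.\ \cite{ehkv}, applied to whole tasks, with Assouad's argument \cite{tsybakov} inside each task.

\begin{theorem}\label{thm:lower}
Let $200\le k\le T$ and $m\ge1$.
\begin{itemize}
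\item[(a)] Let $\HH$ be any family with $d(k+1)\ge1$. For every learner there are a finitely supported $Q$ and a space $\Hs^*\in\HH$ with the following property. Put $\gamma^*=\max_{P\in\operatorname{supp}Q}R(\Hs^*,P)$. With probability at least $2/3$,
\[
\gamma\le\gamma^*+\sqrt{\frac{2\log(4k)}m}\qquad\text{and}\qquad
\Prob\Bigl\{P\ell\circ\hat h>\gamma^*+\frac1{16}\sqrt{\frac{d(k+1)}m}\Bigr\}\ge\frac k{64T}.
\]
\item[(b)] Let $M\ge1$ and $\log_2\C\ge k\lceil8\log(2M)\rceil$. There is a family of at most $\C$ singleton spaces with the following property. For every learner that chooses $M$ spaces at training time and predicts from their union, there is a $Q$ such that $\gamma=0$ and, with probability at least $2/3$,
\[
\Prob\{P\ell\circ\hat h>1/2\}\ge k/(64T).
\]
\end{itemize}
\end{theorem}

With $M=1$, part (b) shows that the order $(\log\C)/T$ in \eqref{eq:old} is unavoidable for a learner that keeps one space, whatever the value of $m$. For general $M$, it shows that $\log M$ must be of order $(\log\C)/k$ when this ratio is large, as in Theorem~\ref{thm:union}. Part (a) applies to both Theorem~\ref{thm:main} and Theorem~\ref{thm:taskwise}.

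\begin{proof}
(a) Put $d=d(k+1)$ and $\eta=\frac18\sqrt{d/m}$, and take a shattered $(k+1)\times d$ array. The points in each row are necessarily distinct. Draw $\theta\in\{\pm1\}^{k\times d}$ uniformly. For $t\le k$, the \emph{rare} task $P_t$ draws $x_{ti}$ uniformly from row $t$ and gives it a label with mean $\eta\theta_{ti}$. The environment puts mass $1/(4T)$ on each rare task. The remaining mass goes to the task that always produces $(x_{k+1,1},+1)$.

Let $\Hs^*$ realize $\theta$ on the first $k$ rows and $+1$ on the last. Then $\gamma^*=1-\eta$. The number of rare tasks drawn in training has mean $k/4$ and variance at most $k/4$. By Hoeffding's inequality and a union bound, the stated bound on $\gamma$ fails with probability at most $\frac k4\cdot\frac1{4k}=\frac1{16}$. By Chebyshev's inequality, at least $k/2$ of the rare rows are unseen in training, except with probability $4/k$.

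Condition on the row indices and samples of the training tasks, and on the learner's training randomness. The unseen rows $\theta_t$ remain independent and uniform. Clipping $\hat h$ to $[-1,1]$ does not increase its loss, so assume it is clipped. On task $P_t$ its risk is $1-\eta W$, where $W=\frac1d\sum_i\theta_{ti}\hat h(x_{ti})$.

Flipping one sign $\theta_{ti}$ changes the law of the test sample by Kullback--Leibler divergence
\[
\frac md\,\eta\log\frac{1+\eta}{1-\eta}\le\frac md\cdot\frac{2\eta^2}{1-\eta}\le\frac1{28}.
\]
For an unseen row, Pinsker's inequality therefore gives $\E\,\theta_{ti}\hat h(x_{ti})\le1/\sqrt{56}$, and so $\E W\le0.14$. By Markov's inequality applied to $1+W$, the event $W<1/2$ has probability at least $0.23$. On this event the risk exceeds $\gamma^*+\eta/2$.

Let $\pi_t$ be the probability of $W<1/2$ given $\theta_t$. Over the $U\ge k/2$ unseen rows, the $\pi_t\in[0,1]$ are independent with means at least $0.23$. By Chebyshev's inequality, $\sum_t\pi_t\ge U/8\ge k/16$ except with probability $46/k$. In that case the tail probability is at least $k/(64T)$. The failure probabilities sum to at most $\frac1{16}+\frac{50}k<\frac13$. Averaging over $\theta$ yields a fixed environment with the stated property.

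(b) Put $d=\lceil8\log(2M)\rceil$ and $\mathcal X=(\{1,\dots,k\}\times\{1,\dots,d\})\cup\{x_0\}$. Let $\HH$ consist of the $2^{kd}$ singletons $\{h_\theta\}$, where $h_\theta(t,i)=\theta_{ti}$ and $h_\theta(x_0)=1$. Use the environment from (a) with $\eta=1$ and with $x_0$ as the common point, so that $\gamma=0$.

On an unseen row, each of the $M$ chosen hypotheses has $W\ge1/2$ with probability at most $e^{-d/8}\le1/(2M)$. So with probability at least $1/2$, all of them have risk $1-W>1/2$. The last paragraph of the proof of (a) now applies.
\end{proof}

\paragraph{Boolean families.}
Suppose all hypotheses are $\pm1$-valued. Cutting the rows of a shattered array into pieces preserves shattering, since the pieces can reuse the hypothesis of their row. Hence
\begin{equation}\label{eq:split}
d(bk)\ge\lfloor d(k)/b\rfloor\qquad(b=1,2,\dots).
\end{equation}
Similarly, suppose all sign patterns are realized on some $D$ cells of a $k\times m$ array. If $D\ge2k$, cutting these cells row by row into blocks of size $\lfloor D/(2k)\rfloor$ yields at least $k$ full blocks. So in every case $D<2k(d(k)+1)$.

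A set of sign vectors in $n$ coordinates with VC dimension $D$ has Rademacher average at most $c\sqrt{D/n}$, by Haussler's packing bound \cite{haussler} and chaining. Therefore $\Rad_{k,m}(\HH)\le c\sqrt{(d(k)+1)/m}$.

Let $\eps^*(p)$ be the infimum of those $\eps\ge0$ for which some learner guarantees $\Prob\{P\ell\circ\hat h>\gamma+\eps\}\le p$, with probability at least $1/2$, in every environment. For $100/T\le p\le1/128$ and $K=\lceil pT\rceil$, every Boolean family satisfies
\begin{equation}\label{eq:char}
c'\sqrt{\frac{d(K)}m}-c\sqrt{\frac{\log K}m}\ \le\ \eps^*(p)\ \le\ c\sqrt{\frac{d(K)+\log(1/p)}m}.
\end{equation}
The upper bound is Theorem~\ref{thm:main} with $\delta=1/2$ and $k=\lfloor pT/28\rfloor$. The lower bound is Theorem~\ref{thm:lower}(a) with $k=64K+1$. In both cases, \eqref{eq:split} and the monotonicity of $d$ convert the argument of $d$ to $K$. If $d(64K+2)=0$, then $d(K)<66$ and the lower bound is trivial.

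Thus Baxter's dimension for $pT$ tasks determines the best guarantee at tail probability $p$, up to constant factors and an additive term of order $\sqrt{(\log T)/m}$. The refitting learner attains it for all these $p$ at once.

\paragraph{Real-valued families.}
For $0<\beta\le1$, define $d_\beta(k)$ like $d(k)$, but require only $\theta_{ti}(h_t(x_{ti})-s_{ti})\ge\beta$ for some fixed levels $s_{ti}$. Use labels $(s,\beta,y)$ and the $1$-Lipschitz loss $\beta-y\operatorname{clip}_{[-\beta,\beta]}(h(x)-s)$. Attach the level $s_{ti}$ to the point $x_{ti}$. The proof of Theorem~\ref{thm:lower}(a) then goes through with all risks multiplied by $\beta$, and forces an excess of $\frac\beta{16}\sqrt{d_\beta(k+1)/m}$ over $\gamma^*$.

In the other direction, the cutting argument bounds the fat-shattering dimension of the $k$-task class on any $k\times m$ array by $\mathrm{fat}_\beta\le2k(d_\beta(k)+1)$. For classes bounded by $1$, the $L_2$ entropy at scale $\beta$ is at most $c\,\mathrm{fat}_{c'\beta}\log(2/\beta)$ \cite{mv}. Chaining down to scale $m^{-1/2}$ gives
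\[
\Rad_{k,m}(\HH)\le c\log^{3/2}(2m)\sup_{0<\beta\le1}\beta\sqrt{\frac{d_\beta(k)+1}m}.
\]
Since \eqref{eq:split} also holds for $d_\beta$, the upper and lower bounds for this loss match for every family as in \eqref{eq:char}, up to a further factor $\log^{3/2}(2m)$.

\paragraph{The test sample.}
Let $\mathcal X$ be one point, and let $\HH$ contain one space, consisting of the constants $\pm1$. Let $Q$ be uniform on the two tasks with label means $\pm\eta$, where $0<\eta\le1/2$. Then $\gamma\le1$ always. By the Bretagnolle--Huber inequality \cite{tsybakov}, any learner with outputs in $\{\pm1\}$ picks the wrong sign with probability at least $\frac14e^{-4m\eta^2}$. Its risk is then $1+\eta$.

For such learners, a small tail probability $p$ therefore requires an excess of order $\min\{1,\sqrt{\log(1/p)/m}\}$. This matches the square-root term in \eqref{eq:main}. Taking $\eta=1/2$, $m$ large and $T\to\infty$ also shows that \eqref{eq:old} needs its last term.

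\section{Discussion}\label{sec:discussion}

The risk on all but a $k/T$ fraction of new tasks is governed by the complexity of learning $k$ tasks together. This principle extends the bound of \cite{mlg} to arbitrary families and to $\alpha$-minimax MTL. It lets the examples within each task pay for the size of the family, and it continues to hold when the common level $\gamma$ is replaced by a separate level for each task.

The improvement has a cost: by Theorem~\ref{thm:lower}(b), the learner must keep more than one member of the family. For infinite families our learners keep the training data, and we do not know when a small union would suffice. The group search in Theorem~\ref{thm:taskwise} is combinatorial, and an efficient version for convex models would be useful. The additive logarithmic gap in \eqref{eq:char}, and the extra logarithmic factor for real-valued families, also remain to be closed.

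\end{document}
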